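\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tx}{\tilde x}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Function-Informed Random Projection Neural Networks\\ Match the Best Trained Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Random Projection Neural Network (RPNN) draws its internal weights at random and fits only its external weights. We compare it with the global optimum of full training when the draw may depend on the target. We work in any fixed dimension with Gaussian inputs, and on an interval with uniform inputs. For every bounded function, an explicit sampling law gives an RPNN whose error is at most that of the best trained $N$-neuron network plus $\varepsilon$. Its width is $N$ times a power of $\log(W/\varepsilon)$, where $W$ bounds the trained weights. The law can be estimated from noisy data in polynomial time, which gives a non-iterative estimator with the risk bound of global training, up to constants and logarithms. Finally, a selection computable in quasi-polynomial time reduces the width to $(1+\delta)N$. Thus the best approximation problem for shallow sigmoid networks admits an approximation scheme in every fixed dimension.
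\end{abstract}

\section{Introduction}
Training a shallow neural network is a non-convex problem, and the accuracy reached in practice often falls well short of what approximation theory allows \cite{AD}. RPNNs avoid the non-convexity by fixing the internal parameters at random, which leaves a linear least-squares problem \cite{IP,RR}. Fabiani (2024) \cite{F} studied RPNNs of best approximation and proposed a heuristic \emph{function-informed} selection of the internal parameters. That paper ends with three difficulties: accuracy deteriorates near singularities, the selection is limited to one variable, and no algorithm realizes the potentially higher accuracy of a fully trained network. They lead to one question. \emph{Can the internal parameters be selected efficiently so that, for every target, least squares does as well as globally optimal training?}

Recent theory mostly concerns \emph{function-agnostic} selections. Ming and Yu \cite{MY1,MY2} proved spectral convergence of random features, and Li, Mao and Xu \cite{LMX} and Fu and Wang \cite{FW} obtained optimal Sobolev rates. These are worst-case results over smoothness classes. On an individual function, a trained network can be far better than any agnostic one. Function-informed and adaptive selections were studied by Sonoda and Murata \cite{SM}, Bolager et al.\ \cite{Bol}, and Bi and Deng \cite{BD}, but without a comparison with the best network of a given width.

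On the training side, Barron (1994) \cite{B94} bounded the risk of a globally optimized network by its squared approximation error plus a term of order $N\log n/n$, for $n$ samples. Finding that optimum by exhaustive search takes time exponential in $N$. For ReLU networks and arbitrary data, exact training is NP-hard already in dimension two \cite{FH}. Greedy methods \cite{B93,BCDD} are efficient in fixed dimension, but their general guarantee requires of order $W^2/\varepsilon^2$ neurons to come within $\varepsilon$ of a network whose external weights have $\ell^1$ norm $W$, however narrow that network is.

The work closest to ours is the ridgelet theory of Murata \cite{Mu} and Cand\`es \cite{C99,C01,C02,C03}. The sparsity of ridgelet coefficients for functions singular along a hyperplane, and the comparison of ridgelet thresholding with neural networks at the level of algebraic rates, go back to Cand\`es. Sampling hidden parameters from a ridgelet transform was proposed in \cite{SM}. We use both ideas. We also use the clustering of scales near a singularity \cite{GT,HT}, differentiation with respect to internal weights \cite{Mh}, norming sets \cite{JSW}, and Arora's randomly shifted dissection \cite{Ar}.

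\subsection{Main contributions}
We answer the question affirmatively in every fixed dimension, without smoothness assumptions on the target.
\begin{enumerate}
\item An explicit function-informed law matches the best trained network of every width $N$, with a polylogarithmic increase in width (Theorem \ref{thm:main}).
\item From $n$ noisy samples, the selection and one least-squares solve take polynomial time. The risk is at most a constant times the best squared $N$-neuron error, plus $N/n$ times logarithms (Theorem \ref{thm:data}).
\item In quasi-polynomial time one can compute a network with $(1+\delta)N$ neurons whose error is within $\varepsilon$ of the best $N$-neuron error (Theorem \ref{thm:scheme}). To our knowledge, this is the first approximation scheme for this problem that is not exponential in the width.
\end{enumerate}

\subsection{Outline}
Section \ref{sec:prelim} fixes the notation and Section \ref{sec:selection} defines the selection. Sections \ref{sec:main}--\ref{sec:best} prove the three theorems, and Section \ref{sec:examples} gives examples. Two analytic lemmas are proved in the appendices.

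\section{Preliminaries on Random Projection Neural Networks}\label{sec:prelim}
Let $\mu=\rho^2\,dx$ be the standard Gaussian measure on $\R^d$, or the uniform probability measure on $[-1,1]$ with $d=1$. We write $\|\cdot\|$ for the norm of $L^2(\mu)$. The target $f$ is any measurable function with $|f|\le1$.

Fix $0<\kappa\le1/2$ and $p\ge0$. We make two assumptions on the activation $\sigma:\R\to\R$.
\begin{itemize}
\item It extends holomorphically to $\{|\im z|<\kappa(1+|\re z|)\}$, where $|\sigma(z)|\le C(1+|z|)^p$.
\item In a neighborhood of $[1,2]$, its distributional Fourier transform is real analytic and has no zeros.
\end{itemize}
The logistic sigmoid qualifies, since $\hat\sigma(\tau)=-i\pi/\sinh(\pi\tau)$ for $\tau\neq0$. So do tanh, arctan, erf, softplus, SiLU and GELU.

Positive constants $c,C,L_0$ depend only on $d,\sigma,\kappa,p$. The integer $L\ge L_0$ is a logarithmic precision parameter, and $L_0$ is taken large enough for all estimates below. Running times count real arithmetic operations, random draws, and evaluations of fixed functions such as $\sigma$.

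\subsection{Best approximation with trained networks}
For $\theta=(\alpha,\beta)\in\R^d\times\R$, put $\tx=(x,1)$ and $\sigma_\theta(x)=\sigma(\theta\cdot\tx)$. For $W\ge1$, the error of globally optimal training is
\[
E_N(f,W)=\min\Big\{\Big\|f-\sum_{j=1}^Nw_j\sigma_{\theta_j}\Big\|:\ \sum_j|w_j|\le W,\ |\theta_j|\le W\Big\}.
\]
Our first two theorems allow a much larger class of competitors.

\begin{definition}
A \emph{unit} is a real function $g(x)=\varphi(\omega\cdot x)$, with $|\omega|=1$, such that for some $t_0\in\R$ the profile $\varphi$ is holomorphic on the two sectors $\{|\im z|<\kappa|\re z-t_0|\}$ and satisfies $|\varphi(z)|\le(1+|z|)^p$ there. Its \emph{line} is $\ell_g=\R(\omega,-t_0)\subset\R^{d+1}$. We set
\[
E^*_N(f,W)=\inf\Big\{\Big\|f-\sum_{j=1}^Nw_jg_j\Big\|:\ g_j\text{ units},\ \sum_j|w_j|\le W\Big\}.
\]
\end{definition}

The two halves of a profile need not be related. Thus Heaviside functions, ReLUs (for $p\ge1$) and sigmoids of arbitrary steepness are multiples of units. A neuron $\sigma_\theta$ is $C(1+|\theta|)^p$ times a unit, with line $\R\theta$ if $\alpha\ne0$. For constant neurons we use the first coordinate axis as the line. Hence $E_N^*(f,CW^{p+1})\le E_N(f,W)$.

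\subsection{The ridgelet transform}
Let $\hat\psi(\tau)$ be a positive multiple of $\exp\big(-1/((|\tau|-1)(2-|\tau|))\big)$ for $1<|\tau|<2$, and zero elsewhere. The standard Gevrey bound $|\hat\psi^{(k)}|\le C^{k+1}k!^2$ gives $|\psi(t)|\le Ce^{-c\sqrt{|t|}}$. The function $\psi$ is real and even, and all its moments vanish. Define
\[
\mathcal RF(\theta)=\int F(x)\psi(\theta\cdot\tx)\,dx,\qquad c_h=\mathcal R(\rho h)\quad\text{for }h\in L^2(\mu).
\]
The Fourier transform of $\mathcal RF$ in $\beta$ is $\hat\psi(\tau)\hat F(-\tau\alpha)$. We normalize $\psi$ by $(2\pi)^{d-1}\int|\hat\psi|^2|\tau|^{-d}d\tau=1$. By Plancherel's theorem, $\mathcal R$ is then an isometry from $L^2(\R^d)$ into $L^2(\R^{d+1})$.

For $A\subset\R^{d+1}$ we abbreviate the norm of $L^2(A)$ to $\|\cdot\|_A$. In particular, $\|c_h\|_A\le\|h\|$. We also need the bound
\begin{equation}\label{eq:slab}
\int_{\R^d} e^{-|x|^2/8}|\psi(\theta\cdot\tx)|\,dx= C\int_\R e^{-t^2/8}\big|\psi(|\alpha|t+\beta)\big|\,dt\le\frac{C}{1+|\theta|}.
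\end{equation}
Indeed, the last integral is at most $C\min(1,1/|\alpha|)$. If $|\beta|>|\alpha|$, splitting it at $|\alpha t|=|\beta|/2$ also gives $C/|\beta|$.

\section{On the selection of the internal parameters}\label{sec:selection}
\subsection{Cells}
Put $\Pi(\theta)=\theta\theta^T/|\theta|^2\in\R^m$, where $m=(d+1)^2$, and let $\mathcal P$ be the image of $\Pi$. The point $\Pi(\theta)$ depends only on the line $\R\theta$. The distance between two such points is $\sqrt2$ times the sine of the angle between the lines. Covering a spherical cap by smaller caps shows that, for $\Lambda\ge1$,
\begin{equation}\label{eq:count}
\text{a subset of $\mathcal P$ of diameter at most $\Lambda s$ meets at most $C\Lambda^d$ cubes of any grid of side $s$.}
\end{equation}

Fix the system of half-open dyadic cubes of $\R^m$, translated by a vector $\zeta$. The translation is arbitrary until Section \ref{sec:best}. Let $J$ be the least integer with $2^J\ge e^{21L}$. A \emph{cell of level} $j\in\{0,\dots,J-1\}$ is a nonempty set
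\[
I=\{\theta:\ 2^j\le|\theta|<2^{j+1},\ \Pi(\theta)\in Q\},
\]
where $Q$ is a dyadic cube of side $2^{-j}$. Its volume is at most $C2^j$. We add the \emph{central cell} $\{|\theta|<1\}$. There are at most $e^{CL}$ cells, and they partition $\{|\theta|<2^J\}$. We identify a set $Z$ of cells with its union, so $Z^c$ always contains $O=\{|\theta|\ge2^J\}$.

For a cell $I$ of level $j$, let $u_I$ be the unit vector in the direction of one of its points. For the central cell, take $u_I=0$ and $j=0$. Every $\theta\in I$ is, up to sign, within distance $C$ of $|\theta|u_I$. The cells and the vectors $u_I$ can be listed in time $e^{CL}$ by successive subdivision, since each cube requires an algebraic computation of fixed size.

\subsection{Function-informed selection}
Let $\pi_I$ be the law of $su_I+v$, where $(s,v)$ is uniform in the box
\[
\mathcal B_I=[2^j,2^{j+1}]\times[-L^5,L^5]^{d+1}.
\]

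\begin{definition}
Order the cells as $I_1,I_2,\dots$ by decreasing $\|c_f\|_I$. The \emph{function-informed law} $\pi_f$ chooses $I_k$ with probability proportional to $1/k$, and then draws $\theta$ from $\pi_{I_k}$.
\end{definition}

The probabilities depend on the \emph{ranks} of the energies, not on their sizes. Sampling in proportion to size would take a number of draws polynomial in $1/\varepsilon$ to reach a component of size $\varepsilon$.

Divide each side of $\mathcal B_I$ into $L^{29}$ equal parts, obtaining $D_0=L^{29(d+2)}$ small boxes. A collection of neurons \emph{fills} $I$ if, for each small box, it contains $\sigma_{su_I+v}$ for some $(s,v)$ in that box.

\section{Main result: RPNNs match trained networks}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $q=34d+64$, $L\ge L_0$ and $|f|\le1$. Draw $\theta_1,\theta_2,\dots$ independently from $\pi_f$. With probability at least $1-e^{-L}$, simultaneously for all $N\ge1$,
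\[
\min_w\Big\|f-\sum_{k=1}^{NL^q}w_k\sigma_{\theta_k}\Big\|\le E_N^*(f,e^L)+e^{-L}.
\]
\end{theorem}

The proof rests on two facts. A unit occupies few cells, and neurons that fill a set of cells can reproduce whatever the transform carries there.

The \emph{shadow} $Z_g$ of a unit $g$ is the set of non-central cells that meet the tube $\{\theta:\dist(\theta,\ell_g)\le L^5\}$. The points of this tube with $|\theta|\ge2^j$ satisfy
\begin{equation}\label{eq:tube}
|\Pi(\theta)-\Pi(\ell_g)|\le2L^52^{-j}.
\end{equation}
Let $Z_0$ consist of the central cell and, in the interval case only, the cells meeting the tubes of the same radius around the two lines $\R(1,\pm1)$. By \eqref{eq:count}, each of $Z_g$ and $Z_0$ has at most $CJL^{5d}\le M:=L^{5d+2}$ cells.

\begin{lemma}[Localization]\label{lem:loc}
Every unit $g$ satisfies $\|c_g\|_{(Z_g\cup Z_0)^c}\le e^{-5L}$.
\end{lemma}

\begin{lemma}[Reconstruction]\label{lem:rec}
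Let $\|h\|_{L^4(\mu)}\le e^{3L}$, and suppose that a finite collection of neurons fills every cell of $Z$. Then some linear combination $h_Z$ of these neurons, with coefficients of $\ell^1$ norm at most $e^{CL^3}$, satisfies
\[
\|h-h_Z\|\le\|c_h\|_{Z^c}+e^{-2L}.
\]
\end{lemma}

These are proved in Appendices \ref{app:loc} and \ref{app:rec}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The normalizing sum $\sum1/k$ is at most $CL$. A given small box of $I_k$ is therefore hit by one draw with probability at least $1/(CLkD_0)$. It is missed by the first $kD_0L^3$ draws with probability at most $e^{-cL^2}$. By a union bound, with probability at least $1-e^{-L}$, for every $k$ the first $kD_0L^3$ draws fill $I_1,\dots,I_k$.

Assume this event. Let $g=\sum_{j\le N}w_jg_j$ be a combination of units with $\sum|w_j|\le e^L$. The set $A=Z_0\cup\bigcup_jZ_{g_j}$ has at most $2NM$ cells. Let $Z$ consist of the first $2NM$ cells in the ranking, or of all cells if there are fewer. Then, by Lemma \ref{lem:loc},
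\begin{equation}\label{eq:tail}
\|c_f\|_{Z^c}\le\|c_f\|_{A^c}\le\|c_{f-g}\|_{A^c}+\|c_g\|_{A^c}\le\|f-g\|+e^{-4L}.
\end{equation}
The first $2NMD_0L^3\le NL^q$ draws fill $Z$. Apply Lemma \ref{lem:rec} with $h=f$, and take the infimum over $g$.
\end{proof}

\section{Selection from data in polynomial time}\label{sec:data}
A \emph{sample} is a pair $(X,Y)$ with $X\sim\mu$, $|Y|\le1$ and $\E[Y\mid X]=f(X)$. Exact evaluations $Y=f(X)$ are a special case.

\begin{theorem}\label{thm:data}
Let $1\le N\le n$, $W\ge1$ and $L=\lceil\log(nW)\rceil+L_0$. From $2n$ independent samples, in time $C(nW)^C$, one can compute an RPNN with at most $NL^q$ neurons whose output $\hat f$, clipped to $[-1,1]$, satisfies
\[
\E\|f-\hat f\|^2\le9\,E_N^*(f,W)^2+C\,\frac{NL^{q+1}}{n}.
\]
\end{theorem}

\begin{proof}
We may assume $n\ge L^2$, since otherwise $\hat f=0$ suffices. From the first $n$ samples form $L^2$ disjoint groups of size $\lfloor n/L^2\rfloor$. For each group, let $\hat c(\theta)$ be the average of
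\[
Y\,\psi(\theta\cdot\tilde X)\,\rho(X)^{-1}\,\mathbf 1\{|X|^2\le16L\}.
\]
Its expectation is the transform of $f\mathbf 1\{|x|^2\le16L\}$, which is within $Ce^{-2L}$ of $c_f$ in $L^2(\R^{d+1})$. By \eqref{eq:slab} and rescaling, one summand has second moment at most
\[
\int_{|x|^2\le16L}\psi(\theta\cdot\tx)^2dx\le\frac{CL^{d/2}}{1+|\theta|}.
\]
A cell of level $j$ has volume at most $C2^j$. Hence $\E\|\hat c-c_f\|_I^2\le CL^{2+d/2}/n$ for every cell, whatever its level.

Since $|\hat c|\le e^{CL}$, Monte Carlo integration with $e^{CL}$ points gives $\|\hat c\|_I$ to within $1/n$ with probability $0.99$. By Markov's inequality, each group thus estimates $\|c_f\|_I$ to within $\tau=C(L^{2+d/2}/n)^{1/2}$ with probability at least $0.9$. The median over the groups fails with probability at most $e^{-cL^2}$. With probability at least $1-e^{-L}$, all the medians are accurate to within $\tau$.

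Rank the cells by these medians and draw $NL^q$ neurons as before. Let $Z$ and $\hat Z$ be the first $2NM$ cells in the true and in the estimated ranking. Pair each $I\in Z\setminus\hat Z$ with a different $I'\in\hat Z\setminus Z$. Then $\|c_f\|_I\le\|c_f\|_{I'}+2\tau$, so
\[
\|c_f\|_{\hat Z^c}\le\|c_f\|_{Z^c}+2\tau\sqrt{2NM}.
\]
Let $V$ be the span of the neurons. As in the proof of Theorem \ref{thm:main}, with probability at least $1-2e^{-L}$,
\[
\dist(f,V)\le E_N^*(f,W)+e^{-L}+2\tau\sqrt{2NM}.
\]
Otherwise $\dist(f,V)\le1$.

Finally, fit the external weights by least squares on the other $n$ samples. For a fixed linear space $V$ and $|Y|\le1$, the clipped least-squares estimator satisfies \cite[Theorem 11.3]{GKKW}
\[
\E\|f-\hat f\|^2\le8\dist(f,V)^2+C(1+\log n)\dim V/n.
\]
The inequality $8(a+b)^2\le9a^2+72b^2$ gives the stated bound. Every step takes time $e^{CL}$.
\end{proof}

\section{Best approximation with $(1+\delta)N$ neurons}\label{sec:best}
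A more elaborate selection removes the polylogarithmic factor from the width.

\begin{theorem}\label{thm:scheme}
Let $N,W\ge1$ and $\varepsilon,\delta\in(0,1)$. There is a randomized algorithm that, from independent samples of any $f$ with $|f|\le1$, computes a $\sigma$-network $\hat f$ with at most $(1+\delta)N$ neurons such that, with probability at least $0.9$,
\[
\|f-\hat f\|\le E_N(f,W)+\varepsilon .
\]
Its running time, including the number of samples, is at most
$\exp\big(C(\delta^{-1}\log(2NW/\varepsilon))^C\big)$.
\end{theorem}

The idea is as follows. By Lemma \ref{lem:rec}, the error on any cell can be removed at the price of filling that cell. We spend $\delta N$ neurons in this way, on cells whose removal splits the training problem into independent problems of polylogarithmic size. A dynamic program finds the splitting.

\begin{proof}
Take $L=\lceil(p+1)\log(NW/\varepsilon)\rceil+L_0$ and $D=D_0L^2$. Let $K$ be the least integer with $2^K\ge DML^7/\delta$, and put
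\[
H=L^22^{Kd},\qquad B=\lceil6DH/\delta\rceil\le(L/\delta)^C .
\]
A \emph{grid network} satisfies the two weight bounds in the definition of $E_N(f,W)$ and has all its parameters in $e^{-3L}\mathbb Z$. Rounding a minimizer towards zero gives a grid network $g^*$ with $N$ neurons and
\[
\|f-g^*\|\le E_N(f,W)+e^{-2L}.
\]
There are at most $e^{CLB}$ grid networks with at most $B$ neurons. If $N<B$, we estimate all the errors of those with $N$ neurons by sampling and return the best. Assume from now on that $N\ge B$.

\emph{Step 1: a random dissection.}
Choose the translation $\zeta$ uniformly in $[0,2^K)^m$. A \emph{block of level} $j$ is a dyadic cube of side $2^{K-j}$. The \emph{leaves} are the blocks of level $J-1$ that meet $\mathcal P$. There are at most $e^{CL}$ of them. Order them depth first, so that the leaves inside any block are consecutive.

The cube of a cell $I$ of level $j$ lies in one block of level $j$. Let $[I]$ be the nonempty interval of leaves inside that block. By \eqref{eq:count}, a given leaf belongs to $[I]$ for at most $CJ2^{Kd}\le H$ cells $I$.

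The \emph{leaf of a neuron} with line $\ell$ is the leaf containing $\Pi(\ell)$. The neuron is \emph{padded} if, for each $0\le j<J$, the ball of radius $2L^52^{-j}$ around $\Pi(\ell)$ lies in one block of level $j$. By \eqref{eq:tube},
\begin{equation}\label{eq:padded}
\text{if $I$ is in the shadow of a padded neuron, then $[I]$ contains the leaf of that neuron.}
\end{equation}
A fixed neuron fails to be padded with probability at most $CJL^52^{-K}\le C\delta/(DML)$. Let $Z^*$ be the union of the shadows of the neurons of $g^*$ that are not padded. By Markov's inequality, with probability at least $0.95$,
\begin{equation}\label{eq:few}
D|Z^*|\le\delta N/3 .
\end{equation}
We assume this event.

\emph{Step 2: plans.}
Choose $k\ge0$ leaves, called \emph{cuts}. The other leaves form $k+1$ possibly empty intervals, called \emph{gaps}. Let $\Omega_i$ be the set of cells $I\notin Z_0$ such that $[I]$ lies in gap $i$, for $i=1,\dots,k+1$. A \emph{plan} consists of the cuts and, for each gap,
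\begin{itemize}
\item a grid network $g_i$ with at most $B$ neurons, all padded and with leaves in that gap;
\item a set $Z_i\subset\Omega_i$ of at most $B$ cells.
\end{itemize}
The \emph{free set} $Z$ of the plan consists of $Z_0$, the sets $Z_i$, and the cells $I$ for which $[I]$ contains a cut. Then $Z^c$ is the disjoint union of $O$ and the sets $\Omega_i\setminus Z_i$. Define
\begin{align*}
\mathrm{cost}&=\sum_{i=1}^{k+1}\big(\mathrm{width}(g_i)+D|Z_i|\big)+D\big(|Z_0|+kH\big),\\
\mathrm{loss}&=\|c_f\|_O^2+\sum_{i=1}^{k+1}\|c_{f-g_i}\|^2_{\Omega_i\setminus Z_i}.
\end{align*}
We consider only plans of cost at most $(1+\delta)N$.

\emph{Step 3: a plan gives a network.}
Put $g=\sum_ig_i$. It is a combination of units whose coefficients have $\ell^1$ norm at most $CNW^{p+1}\le e^L$. By \eqref{eq:padded}, the shadow of a neuron of $g_i$ is disjoint from $\Omega_{i'}$ for $i'\ne i$. It is also disjoint from $O$. Applying Lemma \ref{lem:loc} to each neuron gives
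\[
\|c_{f-g}\|_{Z^c}\le\sqrt{\mathrm{loss}}+e^{-4L}.
\]
Draw $D$ neurons from $\pi_I$ for each $I\in Z$. They fill $Z$ except with probability at most $|Z|D_0e^{-L^2}\le0.01$. Apply Lemma \ref{lem:rec} to $h=f-g$. The network $g+h_Z$ has width at most the cost, its external weights have norm at most $e^{L^4}$, and
\begin{equation}\label{eq:sound}
\|f-g-h_Z\|\le\sqrt{\mathrm{loss}}+2e^{-2L}.
\end{equation}

\emph{Step 4: a good plan exists.}
Place a token on the leaf of each padded neuron of $g^*$. Place another on the first leaf of $[I]$ for each $I\in Z^*$. There are at most $2N$ tokens. Scan the leaves in order, and cut the current leaf whenever the number of tokens met since the previous cut exceeds $B$. This makes $k\le2N/B$ cuts and leaves at most $B$ tokens in each gap.

Let $g_i$ be the part of $g^*$ formed by its padded neurons with leaves in gap $i$, and let $Z_i=Z^*\cap\Omega_i$. This is a plan. Since $|Z_0|\le M\le H$ and $N\ge B$, we have $D|Z_0|\le\delta N/6$. Also $DkH\le\delta N/3$. Together with \eqref{eq:few}, this shows that the cost is at most $(1+\delta)N$.

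Every neuron of $g^*-g_i$ has a shadow disjoint from $\Omega_i\setminus Z_i$. For padded neurons this follows from \eqref{eq:padded}, and for the others from the definition of $Z^*$. Lemma \ref{lem:loc} now gives
\begin{equation}\label{eq:complete}
\sqrt{\mathrm{loss}}\le\|c_{f-g^*}\|_{Z^c}+e^{-4L}\le E_N(f,W)+2e^{-2L}.
\end{equation}

\emph{Step 5: computation.}
The term $\|c_f\|_O^2$ is the same for all plans and can be ignored. The other terms are sums of the numbers $\|c_{f-g}\|_I^2$, where $I$ is a cell and $g$ is a grid network with at most $B$ neurons. To estimate one of them, draw $\theta$ uniformly from the ball $\{|\theta|<2^J\}$. Multiply the volume of the ball, $\mathbf 1_I(\theta)$, and the two values of
\[
(Y-g(X))\,\psi(\theta\cdot\tilde X)\,\rho(X)^{-1}\mathbf 1\{|X|\le L^3\}
\]
given by two independent samples. This estimator has bias at most $e^{-cL^6}$ and second moment at most $e^{CL}$. By Chebyshev's inequality and a union bound, averages of $e^{CLB}$ copies give all these numbers to within $e^{-L^5}$, with probability at least $0.99$. The estimated loss of every plan is then accurate to within $e^{-5L}$.

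Cost and loss are additive over cuts and gaps, and $\Omega_i$ depends only on the two ends of its gap. We can therefore minimize the estimated loss by dynamic programming. A state records the last cut and the integer cost spent so far. A transition chooses the next cut, or the end of the list, together with a pair $(g_i,Z_i)$. There are at most $e^{CL}$ states, and at most $e^{CLB}$ transitions from each.

The selected plan fixes the internal parameters as in Step 3. We fit the external weights by least squares on $e^{CLB}$ fresh samples, subject to $|w|\le e^{L^4}$. This convex problem is solved by a singular value decomposition and bisection on the multiplier. By Chebyshev's inequality, with probability at least $0.99$ all coefficients of the empirical quadratic objective are accurate to within $e^{-L^5}$. The objective is then accurate to within $e^{-5L}$ on the whole constraint set. By \eqref{eq:sound} and \eqref{eq:complete},
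\[
\|f-\hat f\|\le E_N(f,W)+Ce^{-2L}\le E_N(f,W)+\varepsilon .
\]
The total time is $e^{CLB}$, and the failure probability is at most $0.08$.
\end{proof}

\section{Examples}\label{sec:examples}
\subsection{Steep gradients and singularities}
Suppose that $f$ is a combination of $N$ units with coefficients of $\ell^1$ norm at most $W$. Theorem \ref{thm:main} gives error $\varepsilon$ with $CN\log^q(2W/\varepsilon)$ random neurons, wherever the singularities lie. On the interval, this covers the following functions, after normalization:
\begin{itemize}
\item jumps, and powers $|x-x_0|^\nu$ with $0<\nu\le p$;
\item the benchmark $\arctan(k(x-x_0))$ of \cite{F}, uniformly in $k$;
\item the benchmark $1/(1+\eta-x)$ of \cite{F}, which is $1/\eta$ times a unit with $t_0=1$ whose profile vanishes on the right sector.
\end{itemize}
Truncated powers and partial fractions $\re(a/(x-z))$ with $z\notin\R$ are also multiples of units. The same law therefore competes with free-knot splines and rational approximants, with an overhead polylogarithmic in the size of their coefficients as combinations of units.

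No agnostic selection behaves in this way. The operator with kernel $\mathbf 1\{x>t\}$ has singular values of order $1/k$. Hence every $n$-dimensional space approximates a step at a uniformly random position with mean squared error at least $c/n$.

\subsection{Bounded domains in several variables}
Let $\Omega\subset\R^d$ be a bounded open set, $\Omega_s$ its $s$-neighborhood, and $f$ a function on $\Omega_s$, extended by zero. Theorem \ref{thm:main} holds with the left side measured in $L^2(\Omega)$, with $E^*_N$ measured in $L^2(\Omega_s)$, and with exponent $q+d$. The constants now also depend on $\Omega$ and $s$.

To see this, let $\rho$ be the convolution of $\mathbf 1_{\Omega_{s/2}}$ with the probability density proportional to $e^{-L^2|x|^2/4}$. For the Gaussian centered at $y$, the substitution $x=y+x'/L$ turns units into bounded multiples of units. It sends $\theta$ to $(\alpha/L,\alpha\cdot y+\beta)$, a linear map whose inverse has norm at most $CL$. Hence \eqref{eq:pointwise} below holds with $|\theta|/L$ and $\Delta/L$ in place of $|\theta|$ and $\Delta$, and Lemma \ref{lem:loc} holds for tubes of radius $L^6$.

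Moreover, $\|\rho(f-g)\|_{L^2(\R^d)}\le\|f-g\|_{L^2(\Omega_s)}+e^{-cL^2}$ for every competitor $g$, which gives \eqref{eq:tail} up to this negligible term. Finally, $1-\rho\le e^{-cL^2}$ on $\Omega$, so the proof of Lemma \ref{lem:rec} applies in $L^2(\Omega)$ with $P=1$.

\section{Discussion}
In fixed dimension, globally optimal training gains at most a polylogarithmic factor in width over function-informed sampling, for every target. With quasi-polynomial work in the selection, the gain is at most a factor $1+\delta$.

The results have limitations. The exponents are large and not optimized, and we do not claim that the algorithms are practical as stated. The width in Theorem \ref{thm:main} is polylogarithmic in $1/\varepsilon$, but estimating the law costs a power of $W/\varepsilon$. The external weights we construct may be as large as $e^{CL^3}$. All constants depend on $d$, and when $d$ is part of the input, even fitting one ReLU neuron to within $\varepsilon$ of the optimum is conditionally hard \cite{DKKTZ}.

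Two questions remain open. The first is whether a constant factor in width can be achieved in polynomial time. The second is whether the margin $s$ for bounded domains can be removed when $d\ge2$.

\appendix
\section{Proof of the localization lemma}\label{app:loc}
Let $\Delta=\dist(\theta,\ell_g)$. In the interval case, let $\Delta$ instead be the distance from $\theta$ to the union of $\ell_g$ and $\R(1,\pm1)$. We claim that
\begin{equation}\label{eq:pointwise}
|c_g(\theta)|\le C\min\big\{(1+|\theta|)^{-1},\ e^{-c\Delta^{1/4}}\big\}.
\end{equation}
This implies $|c_g|^2\le C(1+|\theta|)^{-3/2}e^{-c\Delta^{1/4}}$. Integrate in coordinates along and across each line. The integral over $\{\Delta>L^5\}\cup O$ is at most
\[
Ce^{-cL^{5/4}}+C2^{-J/2}\le e^{-10L},
\]
which proves the lemma.

The first bound in \eqref{eq:pointwise} follows from \eqref{eq:slab}, because $|\rho g|\le Ce^{-|x|^2/8}$. For the second we use the following fact. If $|A|\le C$ on $\R$, and $A$ extends holomorphically from $(-R,R)$ to $\{|z|<R\}$ with the same bound, then
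\begin{equation}\label{eq:moments}
\Big|\int A(z)\psi(z)\,dz\Big|\le Ce^{-c\sqrt R}.
\end{equation}
Indeed, let $T$ be the Taylor polynomial of $A$ of degree $k-1$. Cauchy's estimates give $|A(z)-T(z)|\le C(2|z|/R)^k$ for all real $z$: sum the tail of the series if $|z|\le R/2$, and bound $A$ and $T$ separately otherwise. The moments of $\psi$ vanish, and $\int|z|^k|\psi|\le(Ck^2)^k$. The integral is therefore at most $C(Ck^2/R)^k$. Taking $k$ to be a small multiple of $\sqrt R$ proves \eqref{eq:moments}.

\emph{Gaussian case.} We may assume that $r=\Delta^{1/4}$ is large. Write $x=t\omega+y$ and $\alpha=a\omega+\alpha'$, with $y,\alpha'\perp\omega$. Then
\[
\theta\cdot\tx=a(t-t_0)+b+\alpha'\cdot y,\qquad b=\beta+at_0 .
\]
Since $\theta-a(\omega,-t_0)=(\alpha',b)$, we have $|\alpha'|+|b|\ge r^4$. There are three cases.
\begin{itemize}
\item If $|\alpha'|\ge r$, insert the Fourier representation of $\psi$ and integrate first in $y$. As $\hat\psi$ vanishes on $(-1,1)$, the result is at most $Ce^{-r^2}$.
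\item If $|\alpha'|<r$ and $|a|\le r^2$, then $|\theta|\ge r^4$ forces $|\theta\cdot\tx|\ge r^4/2$ for $|x|\le r$. The decay of $\psi$ inside this ball, and of $\rho g$ outside it, gives $Ce^{-cr^2}$.
\item If $|\alpha'|<r$ and $|a|>r^2$, discard the region $|y|>r$, at a cost $Ce^{-cr^2}$. For the remaining $y$, the number $b'=b+\alpha'\cdot y$ satisfies $|b'|\ge r^4/2$. Substitute $z=a(t-t_0)+b'$ and put $A(z)=e^{-t^2/4}\varphi(t)$. For complex $|z|<r^2$, the point $t$ lies in one of the two sectors and $|\im t|\le1$. Thus \eqref{eq:moments} applies with $R=r^2$ and gives $Ce^{-cr}$.
\end{itemize}

\emph{Interval case.} If $|\alpha|\le1$, then $|\alpha x+\beta|\ge\Delta-2$ on $[-1,1]$, and the decay of $\psi$ suffices. Otherwise substitute $z=\alpha x+\beta$. The three points $x=\omega t_0$ and $x=\pm1$ are sent outside $(-\Delta,\Delta)$. On that interval, $\rho g$ either vanishes or is a constant times $\varphi(\omega x)$ with $|x|\le1$. In both cases it has a bounded holomorphic extension to $|z|<\kappa\Delta/2$, and \eqref{eq:moments} applies. \qed

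\section{Proof of the reconstruction lemma}\label{app:rec}
\emph{Step 1: partial inversion.}
Let
\[
G(x)=\mathcal R^*(\mathbf 1_Zc_h)(x)=\int_Zc_h(\theta)\psi(\theta\cdot\tx)\,d\theta .
\]
Since $\mathcal R^*\mathcal R$ is the identity and $\mathcal R^*$ is a contraction, $\|\rho h-G\|_{L^2(\R^d)}\le\|c_h\|_{Z^c}$.

We replace division by $\rho$ with multiplication by a polynomial $P$. In the interval case take $P=\sqrt2$. In the Gaussian case take
\[
P(x)=(2\pi)^{d/4}\sum_{k<60L}\frac{(|x|^2/4)^k}{k!}.
\]
The coefficients of $P$ have $\ell^1$ norm at most $C$, and $\chi=\rho P$ takes values in $[0,1]$. In the interval case $\chi=1$ on $[-1,1]$. In the Gaussian case $1-\chi$ is a Poisson tail probability, so $1-\chi\le(3/2)^{-60L}e^{|x|^2/8}$. In both cases,
\[
\|(1-\chi)h\|\le\|h\|_{L^4(\mu)}\Big(\int(1-\chi)\,d\mu\Big)^{1/4}\le Ce^{-3L}.
\]
As $\rho(h-PG)=(1-\chi)\rho h+\chi(\rho h-G)$, we obtain
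\begin{equation}\label{eq:PG}
\|h-PG\|\le\|c_h\|_{Z^c}+Ce^{-3L}.
\end{equation}

\emph{Step 2: from ridgelets to neurons.}
Fix $\theta\in I$. Since $\psi$ is even, we may change the sign of $\theta$ and assume that it is within $C$ of $|\theta|u_I$. Define real functions $\eta_k$ by
\[
\hat\eta_k(\tau)=\frac{\hat\psi(\tau)}{(i\tau)^k\hat\sigma(\tau)}\quad\text{on the support of $\hat\psi$,}
\]
and $\hat\eta_k=0$ elsewhere. The factor multiplying $\hat\psi$ is holomorphic and bounded by $C^{k+1}$ in a fixed complex neighborhood of $\pm[1,2]$. Hence $|\hat\eta_k^{(l)}|\le C^{k+l+1}l!^2$ and $|\eta_k(t)|\le C^{k+1}e^{-c\sqrt{|t|}}$. Also $\eta_k*\sigma^{(k)}=\psi$. For a multi-index $\nu$ of order $k<120L$, this gives
\[
x^\nu\psi(\theta\cdot\tx)=\int\eta_k(t)\,\partial_\alpha^\nu\big[\sigma(\alpha\cdot x+\beta-t)\big]\,dt .
\]
Cauchy's estimates give $|\sigma^{(k)}(t)|\le C^{k+1}k!(1+|t|)^p$, and we have $|\theta|\le e^{CL}$. Restricting the integral to $|t|\le L^5/2$ therefore changes it by at most $e^{CL\log L-cL^{5/2}}$ in $L^2(\mu)$. Replacing $\partial^\nu_\alpha$ by the forward difference quotient of step $e^{-2L^2}$ changes it by at most $e^{CL\log L-2L^2}$.

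All the parameters that now occur have the form $su_I+v$ with $(s,v)\in\mathcal B_I$. Summing over the monomials of $P$, we obtain a signed measure $\lambda$ on $\mathcal B_I$, of total variation at most $e^{CL^3}$, such that
\begin{equation}\label{eq:measure}
\Big\|P\,\psi(\theta\cdot\tx)-\int\sigma_{su_I+v}\,d\lambda(s,v)\Big\|\le e^{-L^2}.
\end{equation}

\emph{Step 3: from all neurons of a box to the given ones.}
Rescale $\mathcal B_I$ affinely to $[-1,1]^{d+2}$. Fix $|x|\le L^3$, and let $z_0=(su_I+v)\cdot\tx$ for a point of the box. Then $|v\cdot\tx|\le CL^8$ and $|su_I\cdot\tx|\le|z_0|+CL^8$. A complex perturbation of size at most $L^{-9}$ in each rescaled coordinate moves $z_0$ by at most $(C/L)(1+|z_0|)$. The perturbed point stays in the domain of $\sigma$.

Thus $\sigma_{su_I+v}(x)$ is holomorphic in the rescaled coordinates, and bounded by $e^{CL}$, on a product of Bernstein ellipses with parameter $1+L^{-9}$. Its Chebyshev series, truncated at degree $L^{14}$ in each coordinate, has uniform error at most $e^{-cL^5}$ on the box.

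By Markov's inequality for derivatives, a polynomial of this degree varies over a small box by at most $2(d+2)/L\le1/2$ times its supremum on $\mathcal B_I$. Since $I$ is filled, that supremum is at most twice the maximum modulus over the given points. By the Hahn--Banach theorem, evaluation of such polynomials at any point of $\mathcal B_I$ is a linear combination of evaluations at the given points, with coefficients of $\ell^1$ norm at most $2$.

These coefficients do not depend on $x$. The corresponding combination of the given neurons approximates $\sigma_{su_I+v}$ to within $3e^{-cL^5}$ on $|x|\le L^3$. The region $|x|>L^3$ contributes at most $e^{CL-cL^6}$ in $L^2(\mu)$. The total error is at most $e^{-L^4}$.

\emph{Step 4: conclusion.}
Let $\mathcal K$ be the set of combinations of the given neurons with coefficients of $\ell^1$ norm at most $2e^{CL^3}$. By \eqref{eq:measure} and Step 3, for each $\theta\in Z$ the function $P\,\psi(\theta\cdot\tx)$ is within $2e^{-L^2}$ of $\mathcal K$. Put $S=\int_Z|c_h|$, which is at most $e^{CL}$ by the Cauchy--Schwarz inequality. Since $\mathcal K$ is compact, convex and symmetric, $PG$ is within $2Se^{-L^2}$ of an element $h_Z$ of $S\mathcal K$. Together with \eqref{eq:PG}, this proves the lemma. \qed

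\begin{thebibliography}{99}\small
\bibitem{AD} B. Adcock and N. Dexter. The gap between theory and practice in function approximation with deep neural networks. \emph{SIAM J. Math. Data Sci.} 3, 2021.
\bibitem{Ar} S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. \emph{J. ACM} 45, 1998.
\bibitem{B93} A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39, 1993.
\bibitem{B94} A. R. Barron. Approximation and estimation bounds for artificial neural networks. \emph{Mach. Learn.} 14, 1994.
\bibitem{BCDD} A. R. Barron, A. Cohen, W. Dahmen and R. DeVore. Approximation and learning by greedy algorithms. \emph{Ann. Statist.} 36, 2008.
\bibitem{BD} R. Bi and W. Deng. Adaptive randomized neural networks with locally activation function: theory and algorithm for solving PDEs. arXiv:2604.08869, 2026.
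\bibitem{Bol} E. L. Bolager, I. Burak, C. Datar, Q. Sun and F. Dietrich. Sampling weights of deep neural networks. \emph{NeurIPS}, 2023.
\bibitem{C99} E. J. Cand\`es. Harmonic analysis of neural networks. \emph{Appl. Comput. Harmon. Anal.} 6, 1999.
\bibitem{C01} E. J. Cand\`es. Ridgelets and the representation of mutilated Sobolev functions. \emph{SIAM J. Math. Anal.} 33, 2001.
\bibitem{C02} E. J. Cand\`es. New ties between computational harmonic analysis and approximation theory. In \emph{Approximation Theory X}, 2002.
\bibitem{C03} E. J. Cand\`es. Ridgelets: estimating with ridge functions. \emph{Ann. Statist.} 31, 2003.
\bibitem{DKKTZ} I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos and N. Zarifis. Agnostically learning multi-index models with queries. arXiv:2312.16616.
\bibitem{F} G. Fabiani. Random projection neural networks of best approximation: convergence theory and practical applications. arXiv:2402.11397, 2024.
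\bibitem{FH} V. Froese and C. Hertrich. Training neural networks is NP-hard in fixed dimension. \emph{NeurIPS}, 2023.
\bibitem{FW} Z. Fu and Y. Wang. Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks. arXiv:2608.19797, 2026.
\bibitem{GT} A. Gopal and L. N. Trefethen. Solving Laplace problems with corner singularities via rational functions. \emph{SIAM J. Numer. Anal.} 57, 2019.
\bibitem{GKKW} L. Gy\"orfi, M. Kohler, A. Krzy\.zak and H. Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
\bibitem{HT} D. Huybrechs and L. N. Trefethen. Sigmoid functions and multiscale resolution of singularities. arXiv:2303.01967, 2023.
\bibitem{IP} B. Igelnik and Y.-H. Pao. Stochastic choice of basis functions in adaptive function approximation and the functional-link net. \emph{IEEE Trans. Neural Netw.} 6, 1995.
\bibitem{JSW} K. Jetter, J. St\"ockler and J. D. Ward. Error estimates for scattered data interpolation on spheres. \emph{Math. Comp.} 68, 1999.
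\bibitem{LMX} J. Li, T. Mao and J. Xu. Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations. arXiv:2608.18520, 2026.
\bibitem{Mh} H. N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. \emph{Neural Comput.} 8, 1996.
\bibitem{MY1} P. Ming and H. Yu. Spectral convergence of random feature method in one dimension. arXiv:2507.07371, 2025.
\bibitem{MY2} P. Ming and H. Yu. Spectral convergence of random feature method in multiple dimensions. arXiv:2609.03401, 2026.
\bibitem{Mu} N. Murata. An integral representation of functions using three-layered networks and their approximation bounds. \emph{Neural Networks} 9, 1996.
\bibitem{RR} A. Rahimi and B. Recht. Weighted sums of random kitchen sinks. \emph{NIPS}, 2008.
\bibitem{SM} S. Sonoda and N. Murata. Sampling hidden parameters from oracle distribution. \emph{ICANN}, 2014.
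\end{thebibliography}
\end{document}
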